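# Subspace Approximation Error in the Least Squares Solution of Inverse Heat Conduction and Deconvolution Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convolution equations of the first kind on an interval, and their least squares solution, from exact data, by step functions on $s$ equal cells. For inverse heat conduction, we show that this solution diverges as $s\to\infty$ even when the true solution is linear, and we find the exact exponential rate of the worst-case error. We also show that a quadratic regularization parameter $\beta_s\to0$ restores convergence for all $L^2$ solutions if and only if $\log(1/\beta_s)=O(s^{1/3})$. More generally, we consider kernels whose transform is comparable in modulus to a nonincreasing function of frequency (throughout the right half-plane, in the Volterra case). For these, the unregularized method converges for all solutions if and only if that function is doubling.

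## 1 Introduction

We consider integral equations of the form

$$(Ax)(t)=\int_0^1k(t-\tau)x(\tau)\,d\tau=b(t),\qquad t\in J, \tag{1}$$

where $k\in L^1(\Re)$ is real, and $b=Ax^*$ for some $x^*\in L^2(0,1)$ (functions on $(0,1)$ are extended by zero, a prime denotes the adjoint, and $\|\cdot\|$ is the $L^2$ norm or the induced operator norm). We treat two cases:

(F) *Full observation:* $J=\Re$.

(V) *Volterra equation:* $k(t)=0$ for $t<0$, and $J=(0,1)$.

Our main example is the inverse heat conduction problem [Car82], where a surface temperature is recovered from a sensor at normalized depth $a>0$. This is case (V) with

$$k(t)=\frac{a}{\sqrt{4\pi t^3}}\,e^{-a^2/(4t)},\qquad t>0. \tag{2}$$

Let $S_s$ be the subspace of functions that are constant on each of $s$ cells of length $h=1/s$. Let $\Phi:\Re^s\to S_s$ be the isometry defined by the normalized indicator functions of the cells, and let $\Pi=\Phi\Phi'$. The minimizer of $\|A\Phi r-b\|$ is

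$$r^*=G^{-1}c,\qquad G=\Phi'A'A\Phi,\qquad c=\Phi'A'b .$$

Wang, Polydorides, and Bertsekas [WPB09] estimate $G$ and $c$ by simulation, and apply their method with piecewise constant basis functions to a very fine discretization of the problem (2). As the number of samples grows, their unregularized estimate tends to $r^*$. Their regularized estimate, with identity weighting matrices and zero prior guess, tends to

$$r^*_\beta=(G^2+\beta I)^{-1}Gc. \tag{3}$$

They analyze the simulation error, and set aside the *subspace approximation error* $e_2=\Phi r^*-\Pi x^*$.

We ask whether the limit of the simulation is the right target. Does $\Phi r^*$ approach $x^*$ as the cells are refined? If it does not, how much regularization is needed in the absence of any noise? We write

$$P_sx^*=\Phi r^*,\qquad R_{s,\beta}x^*=\Phi r_\beta^*,\qquad \lambda=\log(1/\beta),$$

where $0\le\beta\le1$, so that $R_{s,0}=P_s$ corresponds to $\lambda=\infty$. The largest possible ratio of $\|e_2\|$ to the projection error $\|\Pi x^*-x^*\|$ is $(\|P_s\|^2-1)^{1/2}$.

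It has been known since Seidman [Sei80] that least squares projection can diverge, but his operator was constructed for that purpose. Convergence for all $x^*$ is equivalent to $\sup_s\|P_s\|<\infty$, and to various conditions on angles between subspaces (see Du and Du [DD14], and Kindermann [Kin16], who reviews the subject). Natterer [Nat77] and Richter [Ric78] established convergence for spline spaces and operators that smooth by a finite order. With regularization, the standard sufficient condition compares the parameter with $\|A(I-\Pi)\|$ (see Plato and Vainikko [PV90]). For Eq. (3) it reads $\|A(I-\Pi)\|=O(\beta^{1/4})$, which for the kernel (2) allows only $\lambda=O(\log s)$.

Our work is also related to the Runge phenomenon. Platte and Driscoll [PD05] studied it for Gaussian kernel interpolation. Platte, Trefethen, and Kuijlaars [PTK11] showed that exponentially accurate approximation of analytic functions from equispaced samples must be unstable (see also [AHS14]). We borrow their idea that high accuracy forces instability. In our setting, a least squares fit cannot avoid being highly accurate.

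To state our results, let $\tilde y(p)=\int e^{-pt}y(t)\,dt$. *We assume throughout* that there are a continuous nonincreasing function $\kappa:[0,\infty)\to(0,1]$ and a constant $C_0\ge1$ such that

$$|\tilde k(i\omega)|\le\kappa(|\omega|)\quad(\omega\in\Re),\qquad\quad |\tilde k(p)|\ge\frac{\kappa(C_0|p|)}{C_0}. \tag{4}$$

The second inequality is required for imaginary $p$ in case (F), and for $\operatorname{Re}p\ge0$ in case (V). The kernel (2) has $\tilde k(p)=e^{-a\sqrt p}$, and satisfies Eq. (4) with $\kappa(\omega)=e^{-a\sqrt{\omega/2}}$ and $C_0=2$. We denote by $C$ and $\delta$ positive constants that depend only on $k$, $\kappa$, and $C_0$, and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

Our contributions, which to our knowledge are new, are the following:

- A convergence criterion. Under assumption (4), $P_sx^*\to x^*$ for all $x^*$ if and only if $\kappa$ is *doubling*, i.e., $\inf_\omega\kappa(2\omega)/\kappa(\omega)>0$. The main point is the necessity (Section 4.1).

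- The divergence of the method for the kernel (2). For $x^*(t)=t$ we have $\|P_sx^*\|\ge e^{\delta\sqrt s}$ for all large $s$ (Section 4.2). In the worst case (Section 5),
$$\|P_s\|=\exp\big(a^2s/4+o(s)\big).$$

- The effect of regularization for the kernel (2). Uniformly in $s\ge1$ and $0\le\beta\le1$,
$$\log\big(2+\|R_{s,\beta}\|\big)\asymp1+\min\Big\{\frac{\lambda^3}{s},\ \lambda,\ s\Big\}. \tag{5}$$
In particular, a sequence $\beta_s\to0$ yields convergence for all $x^*$ if and only if $\log(1/\beta_s)=O(s^{1/3})$ (Sections 4.2 and 5).

Sections 2 and 3 develop the estimates on which these results rest.

## 2 Regularized Projection

Assumption (4) implies that $\|k*y\|_{L^2(\Re)}\le\|y\|$. In case (V), $\tilde k$ is a nonzero bounded analytic function in the right half-plane, so $\log|\tilde k(i\omega)|/(1+\omega^2)$ is integrable. Since $\kappa$ is monotone, it follows that

$$\log\big(1/\kappa(\omega)\big)=o(\omega)\quad\text{as }\omega\to\infty,\qquad\text{in case (V)}. \tag{6}$$

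By Eqs. (4) and (6), $k$ cannot vanish on an interval $(0,t_0)$, so $A$ is injective by Titchmarsh's convolution theorem. In case (F), $A$ is injective because $\tilde k(i\omega)\ne0$. Thus $G$ is positive definite.

Let $B=A\Phi$ and $f(\sigma)=\sigma/(\sigma^2+\beta)$. Abbreviating $R_{s,\beta}$ to $R$, we have

$$R=\Phi f(G)B'A,\qquad AR=YA,\qquad Y=Bf(G)B'. \tag{7}$$

The next proposition collects some standard facts (for part (b) with $\beta_s=0$, see [GN88], [Kin16]).

**Proposition 1** *(a) For all $x\in L^2(0,1)$ and $v\in S_s$,*

$$\|Rx\|\le\|v\|+\min\big\{\beta^{-1/4},\|G^{-1}\|^{1/2}\big\}\,\|A(x-v)\|, \tag{8}$$

$$\|A(x-Rx)\|\le\|A(x-v)\|+\beta^{1/4}\|v\|. \tag{9}$$

*(b) Let $\beta_s\to0$. Then $R_{s,\beta_s}x\to x$ for all $x$ if and only if $\sup_s\|R_{s,\beta_s}\|<\infty$.*

**Proof.** (a) For $\sigma>0$ we have

$$0\le\sigma f(\sigma)\le1,\qquad \sigma^{1/2}f(\sigma)\le\min\{\beta^{-1/4},\sigma^{-1/2}\},\qquad \sigma^{1/2}\big(1-\sigma f(\sigma)\big)\le\beta^{1/4}.$$

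By the singular value decomposition of $B$, the first relation gives $0\le Y\le I$ and $\|Rv\|\le\|v\|$. The second bounds $\|f(G)B'\|$, and the third gives $\|A(v-Rv)\|\le\beta^{1/4}\|v\|$. Both inequalities follow by writing $x=v+(x-v)$ and using Eq. (7).

(b) Necessity is the uniform boundedness principle. For sufficiency, note that $R(x-\Pi x)\to0$. The functions $v_s=R\Pi x$ satisfy $\|v_s\|\le\|x\|$ and $Av_s\to Ax$, by part (a). Since $A$ is injective, $v_s\to x$ weakly, and the norm bound makes the convergence strong. ■

We use no properties of $f$ other than the three displayed above. They also hold for $f(\sigma)=1/(\sigma+\sqrt\beta)$, so all our results apply to Tikhonov regularization with parameter $\sqrt\beta$.

## 3 Moment Matching, Aliasing, and Residual Bounds

In this section we show that step functions can produce very small residuals, and that they can do so only if they are large.

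### 3.1 Upper Bounds by Moment Matching

We use the following theorem of Coppersmith and Rivlin [CR92]. There is an absolute constant $C$ such that a real polynomial of degree $d\le M$, which is bounded in modulus by $1$ at $0,1,\ldots,M$, is bounded by $C\exp(Cd^2/M)$ on $[0,M]$. We need a version for cell averages and the $L^2$ norm.

**Proposition 2** *Let an interval be divided into $N\ge m$ equal cells, and let $\Pi$ denote averaging over these cells. There is an absolute constant $C$ such that every real polynomial $q$ of degree less than $m$ satisfies*

$$\|q\|\le\exp\big(C(1+m^2/N)\big)\,\|\Pi q\|.$$

**Proof.** We may assume that $m\ge2$ and that the interval is $[0,N]$. Let $L=m^2/N$ and $\bar q(t)=\int_t^{t+1}q$. Then $|\bar q|\le\|\Pi q\|$ at $0,\ldots,N-1$, so $|\bar q|\le Ce^{CL}\|\Pi q\|$ on $[0,N-1]$.

On this interval, V. Markov's inequality gives $\max|\bar q^{(j)}|\le\frac{(4L)^j}{j!}\max|\bar q|$. Moreover $q=\sum_jB_j\bar q^{(j)}/j!$, where the Bernoulli numbers satisfy $|B_j|\le j!$. Hence

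$$|q|\le Ce^{CL}\|\Pi q\| \tag{10}$$

on $[0,N-1]$, and by reflection on all of $[0,N]$.

Expansion in Legendre polynomials gives $\int_0^Nt(N-t)\,\dot q(t)^2\,dt\le m^2\|q\|^2$. On the cells at distance at least $\lceil L\rceil$ from both ends, we have $t(N-t)\ge LN/2=m^2/2$. By Poincaré's inequality, these cells contribute at most $(2/\pi^2)\|q\|^2$ to $\|q-\Pi q\|^2$. There are at most $2\lceil L\rceil$ other cells, so

$$\|q\|^2\le\|\Pi q\|^2+\frac2{\pi^2}\|q\|^2+2\lceil L\rceil\max_{[0,N]}q^2.$$

The result now follows from Eq. (10). ■

For an integer $m\ge1$ and a frequency $W>0$, define

$$\kappa_m(W)=\max_{0\le\omega\le W}\kappa(\omega)(\omega/W)^m.$$

**Proposition 3** *There is an absolute constant $C_1$ with the following property. If $m\le6W\le s$ and $\Lambda=\exp\big(C_1(1+mW/s)\big)$, then for every $x\in L^2(0,1)$ there is a $v\in S_s$ with*

$$\|v\|\le\Lambda\|x\|,\qquad\|A(x-v)\|\le\Lambda\,\kappa_m(W)\|x\|.$$

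**Proof.** Let $n=\lfloor ms/(6W)\rfloor$, so that $m\le n\le s$ and $m^2/n\le12mW/s$. Group the cells into consecutive blocks of between $n$ and $2n$ cells.

On each block, consider the functional $\Pi q\mapsto\langle x,q\rangle$, where $q$ ranges over polynomials of degree less than $m$. By Prop. 2, it is well defined, with norm at most $\exp(C(1+12mW/s))$ times the norm of $x$ on the block. Let $v$ be its representer, block by block. Then $\|v\|\le\exp(C(1+12mW/s))\|x\|$, and $y=x-v$ has $m$ vanishing moments on each block.

Let $z$ be the $m$-fold integral of $y$ from $0$. It vanishes, with its first $m-1$ derivatives, at all block endpoints. Hence $\tilde y(i\omega)=(i\omega)^m\tilde z(i\omega)$, and Young's inequality on each block gives

$$\|z\|\le\frac{(2n/s)^m}{m!}\|y\|\le\Big(\frac{2en}{sm}\Big)^m\|y\|\le W^{-m}\|y\|.$$

Splitting Plancherel's integral at $|\omega|=W$, we obtain

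$$\|Ay\|^2\le\kappa_m(W)^2W^{2m}\|z\|^2+\kappa(W)^2\|y\|^2\le2\kappa_m(W)^2\|y\|^2.$$

Both bounds follow for a sufficiently large $C_1$. ■

### 3.2 Lower Bounds by Aliasing

If $v\in S_s$, then $p\tilde v(p)$ is a polynomial in $e^{-p/s}$, so it has period $2\pi is$. We measure the failure of this periodicity by the *aliasing defect*

$$D_s(x)=s^{-1/2}\big|p_1\tilde x(p_1)-p_2\tilde x(p_2)\big|,\qquad p_1=2s,\quad p_2=2s+2\pi is.$$

We have $D_s(x-v)=D_s(x)$ for $v\in S_s$, and $D_s(x)\le5\|x\|$ by the Cauchy–Schwarz inequality. The function $x_s=\sqrt s\,(\mathbf 1_{[0,h/2)}-\mathbf 1_{[h/2,h)})$ has $p\tilde x_s(p)=\sqrt s\,(1-e^{-ph/2})^2$, so

$$\|x_s\|=1,\qquad D_s(x_s)=4/e. \tag{11}$$

A small residual makes the transform of $x-v$ small at low frequencies. Unless $v$ is large, this smallness propagates to $p_1$ and $p_2$.

**Proposition 4** *Let $\|x\|=1$, $v\in S_s$, and $0<\Omega\le s$. Let $\eta=0$ in case (F), and $\eta=e^{-\Omega}$ in case (V). Then*

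$$D_s(x)\le18\,(1+\|v\|)\left(\frac{C_0\big(\|A(x-v)\|+\eta\big)}{\kappa(2C_0\Omega)}\right)^{\Omega/(100s)}.$$

**Proof.** Let $y=x-v$, and let $\gamma=0$ in case (F) and $\gamma=\Omega$ in case (V). Define

$$E^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}|\tilde y(\gamma+i\omega)|^2\,d\omega.$$

The same integral over the whole line is at most $\|y\|^2$. By Eq. (4) and Plancherel's theorem,

$$E\le\frac{C_0\,\|e^{-\gamma t}(k*y)\|_{L^2(\Re)}}{\kappa(2C_0\Omega)}\le\frac{C_0\big(\|Ay\|+\eta\|y\|\big)}{\kappa(2C_0\Omega)}. \tag{12}$$

Fix $j\in\{1,2\}$. The Poisson kernel of the half-plane $\operatorname{Re}p>\gamma$ at $p_j$ is at most $1/(\pi s)$ everywhere. For $|\omega|\le\Omega$, it is at least

$$\frac1{\pi s\big(4+(2\pi+1)^2\big)}\ge\frac1{200s}.$$

Its mass $\theta_j$ on $|\omega|\le\Omega$ is therefore at least $\theta=\Omega/(100s)$.

Since $\tilde y$ is bounded and analytic in the half-plane, $\log|\tilde y(p_j)|$ is at most the Poisson integral of $\log|\tilde y|$. Applying Jensen's inequality separately on $|\omega|\le\Omega$ and on its complement gives

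$$|\tilde y(p_j)|^2\le\Big(\frac{2E^2}{s\theta_j}\Big)^{\theta_j}\Big(\frac{2\|y\|^2}{s(1-\theta_j)}\Big)^{1-\theta_j}\le\frac4s\,E^{2\theta}\|y\|^{2-2\theta},$$

where the last step uses $E\le\|y\|$. As $|p_1|+|p_2|\le9s$, we obtain $D_s(x)=D_s(y)\le18E^\theta\|y\|^{1-\theta}$. Substituting Eq. (12) and using $\max\{1,\|y\|\}\le1+\|v\|$ completes the proof. ■

## 4 Convergence Criteria

### 4.1 The unregularized method

**Proposition 5** *Under assumption (4), in either case (F) or (V), we have $P_sx\to x$ for all $x\in L^2(0,1)$ if and only if $\kappa$ is doubling.*

**Proof.** By Prop. 1(b), we must determine when $\|P_s\|$ is bounded.

*Sufficiency.* We follow Natterer's approach [Nat77] of combining an approximation bound with an inverse inequality. Choose an integer $m\ge1$ with $\kappa(2\omega)\ge2^{-m}\kappa(\omega)$ for all $\omega$. Then

$$\kappa_m(s/6)\le C\kappa(s),\qquad\frac1{|\tilde k(p)|}\le\frac{C(1+|p|/s)^m}{\kappa(s)} \tag{13}$$

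for all $p$ covered by Eq. (4).

Fix a smooth function $\chi$ with compact support in $(0,1)$ and integral $1$. Given $v\in S_s$ with cell values $v_j$, define $w$ by $w(1-t)=\sum_jv_j\chi(st-j+1)$. Then

$$(v*w)(1)=\|v\|^2,\qquad\|w\|+s^{-m}\|w^{(m)}\|\le C\|v\|.$$

Define $q$ by $\tilde q=\tilde w/\tilde k$. By Eq. (13), $\|q\|_{L^2(\Re)}\le C\|v\|/\kappa(s)$. In case (V), the Paley–Wiener theorem shows that $q(t)=0$ for $t<0$. Thus, in both cases,

$$\|v\|^2=(k*v*q)(1)=\int_J(Av)(t)\,q(1-t)\,dt\le\frac{C\|Av\|\,\|v\|}{\kappa(s)}.$$

Hence $\|G^{-1}\|^{1/2}\le C/\kappa(s)$. Proposition 3 with $W=s/6$, and Eqs. (8) and (13), now bound $\|P_s\|$ uniformly for $s\ge m$.

*Necessity.* Suppose that $\kappa$ is not doubling. Let $H=2e^{2C_1+1}$ and let $m$ be a large integer. Since $\kappa(2\omega)/\kappa(\omega)$ is bounded away from zero on bounded sets, there is an $\omega_1\ge m$ with

$$\kappa(2\omega_1)\le(Hm)^{-m}\kappa(\omega_1).$$

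Let $\omega_0$ maximize $\psi(\omega)=\omega^m\kappa(\omega)$ on $[0,\omega_1]$. For each fixed $\omega\le m$ we have $\omega_0\ge\omega\kappa(\omega)^{1/m}$, so $\omega_0\to\infty$ as $m\to\infty$.

We have $\psi\le2^m\psi(\omega_1)$ on $[\omega_1,2\omega_1]$, and $\psi\le\psi(\omega_1)$ on $[2\omega_1,Hm\omega_1]$. Therefore

$$\psi(\omega)\le2^m\psi(\omega_0),\qquad0\le\omega\le Hm\omega_1. \tag{14}$$

Take $s=\lceil\max\{6H\omega_0,m\}\rceil$ and $W=s/6$. Then $H\omega_0\le W\le Hm\omega_1$, so Eq. (14) gives $\kappa_m(W)\le(2/H)^m\kappa(\omega_0)$. In Prop. 3 we have $\Lambda\le e^{2C_1m}$, and hence by Eq. (9),

$$\|A(x_s-P_sx_s)\|\le e^{-m}\kappa(\omega_0).$$

We apply Prop. 4 with $\Omega=\omega_0/(2C_0)$. In case (V), Eqs. (6) and (14) give $\eta\le\kappa(H\omega_0)\le e^{-m}\kappa(\omega_0)$ for large $m$. In both cases we obtain, using Eq. (11),

$$4/e\le18\,(1+\|P_s\|)\,\big(2C_0e^{-m}\big)^{\Omega/(100s)}.$$

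It follows that $\log(1+\|P_s\|)\ge\delta\min\{m,\omega_0\}-C$, which tends to infinity with $m$. ■

The divergence is caused by the endpoints, and a periodic model does not reveal it. For convolution on a circle, with a symbol of positive nonincreasing modulus, the problem decouples into classes of frequencies modulo $2\pi s$. Within each class, a step function has at least a fraction $4/\pi^2$ of its energy at a lowest frequency. Since $\|AP_sx\|\le\|Ax\|$, this gives $\|P_s\|\le\pi/2$, however fast the symbol decays.

### 4.2 The amount of regularization

We now quantify the divergence for a class of kernels that contains (2), for which $\nu=1/2$.

**Proposition 6** *Let assumption (4) hold with $\kappa(\omega)=e^{-\alpha\omega^\nu}$, where $\alpha>0$ and $0<\nu<1$, and let $X=\lambda^{1+1/\nu}/s$. Then:*

*(a) $\|R_{s,\beta}\|\le e^{C(1+X)}$. In case (F), also $\|R_{s,\beta}\|\le e^{Cs^\nu}$.*

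*(b) For every $x$ with $\|x\|=1$,*

$$1+\|R_{s,\beta}x\|\ge\delta\,D_s(x)\exp\big(\delta\min\{X,s^\nu\}\big).$$

*(c) If $\beta_s\to0$, then $R_{s,\beta_s}x\to x$ for all $x$ if and only if $\log(1/\beta_s)=O\big(s^{\nu/(1+\nu)}\big)$ as $s\to\infty$.*

*(d) If $x^*(t)=a_0+a_1t^\rho+o(t^\rho)$ as $t\downarrow0$, with $a_1\ne0$ and $\rho>0$, then $\|P_sx^*\|\ge e^{\delta s^\nu}$ for all sufficiently large $s$.*

**Proof.** Let $\delta_1=\min\{1/6,1/(4C_1)\}$, and set

$$W=\min\big\{(\lambda/(4\alpha))^{1/\nu},\ \delta_1s\big\},\qquad m=\lceil\alpha W^\nu\rceil.$$

Then $W^{1+\nu}/s\asymp\min\{X,s^\nu\}$. Also $\beta^{1/4}\le\kappa(W)$, with equality if $W<\delta_1s$.

There is a constant $W_0>0$ such that $W\ge W_0$ implies $m\le\min\{6W,2\alpha W^\nu\}$. For such $W$, the function $\omega^m\kappa(\omega)$ increases on $[0,W]$, so Prop. 3 applies with

$$\kappa_m(W)=\kappa(W),\qquad\Lambda\le C\exp\big(2C_1\alpha W^{1+\nu}/s\big)\le C\kappa(W)^{-1/2}. \tag{15}$$

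(a) If $W_0\le W<\delta_1s$, Eqs. (8) and (15) give $\|R\|\le2\Lambda\le e^{C(1+X)}$. Otherwise, either $\lambda\le C$, or $\lambda\ge\delta s^\nu$ and hence $\lambda\le CX$. It then suffices to use $\|R\|\le e^{\lambda/4}$, which follows from Eq. (8) with $v=0$.

Every $v\in S_s$ has at least a fraction $4/\pi^2$ of its energy at frequencies $|\omega|\le\pi s$. In case (F) this gives $\|Av\|\ge\delta\kappa(C_0\pi s)\|v\|$, so $\|R\|\le\|G^{-1}\|^{1/2}\le e^{Cs^\nu}$.

(b) If $W<W_0$, the exponent is bounded and the claim follows from $D_s(x)\le5$. If $W\ge W_0$, Eqs. (9) and (15) give

$$\|A(x-Rx)\|\le2\Lambda\kappa(W)\le C\kappa(W)^{1/2}.$$

Take $\Omega=4^{-1/\nu}W/(2C_0)$. Then $\kappa(2C_0\Omega)=\kappa(W)^{1/4}$, and $\eta\le C\kappa(W)^{1/2}$ because $\nu<1$. Proposition 4 yields

$$D_s(x)\le C(1+\|Rx\|)\exp\big(-\delta W^{1+\nu}/s\big).$$

(c) Combine Prop. 1(b) with part (a), and with part (b) for $x=x_s$.

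(d) Along rays in the open right half-plane,

$$p\,\widetilde{x^*}(p)=a_0+a_1\Gamma(\rho+1)p^{-\rho}+o(|p|^{-\rho}).$$

Since $|p_2|/|p_1|$ is a constant greater than $1$, the quantity $s^{\rho+1/2}D_s(x^*)$ has a positive limit. Now apply part (b) with $\beta=0$ to $x^*/\|x^*\|$. ■

Part (d) covers every nonconstant polynomial. It also covers the solution of the `heat` test problem of Hansen [Han94], which equals $75t^2$ near $t=0$.

## 5 The Inverse Heat Conduction Problem

The instability of Section 4 originates at $t=0$. For the kernel (2) there is a stronger one at $t=1$, where the last cells barely influence the data. Let $\mu=a^2/4$, and let

$$K(u)=\int_0^uk(t)\,dt=\operatorname{erfc}\sqrt{\mu/u}$$

be the step response. The formula $\operatorname{erfc}(z)=e^{-z^2}\frac2{\sqrt\pi}\int_0^\infty e^{-t^2-2zt}\,dt$ shows that $K$ is analytic for $\operatorname{Re}u>0$, with

$$|K(u)|\le\exp\big(-\mu\operatorname{Re}(1/u)\big). \tag{16}$$

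For $g\in L^2(0,1)$ and $0\le u\le1$, define

$$M_g(u)=\big\langle A'g,\mathbf 1_{[1-u,1]}\big\rangle=\int_0^uK(u-w)\,g(1-w)\,dw.$$

### 5.1 Near-singularity of $G$

We first determine the size of $\|G^{-1}\|$, which governs the confidence regions of [WPB09]. As in the moment method of control theory [FR71], we construct a biorthogonal family.

**Proposition 7** *For the kernel (2), there are a constant $C_2\ge1$, depending only on $a$, and functions $q_1,\ldots,q_s\in L^2(0,1)$ such that*

$$M_{q_j}(\ell h)=\begin{cases}1,&\ell=j,\\0,&\ell\ne j,\end{cases}\qquad\quad\|q_j\|\le\exp\big(\mu s/j+C_2\sqrt s\big),$$

*for $\ell=0,\ldots,s$. Moreover, $e^{\mu s}\le\|G^{-1}\|^{1/2}\le e^{\mu s+C\sqrt s}$.*

**Proof.** Let $K_1(u)=\int_0^uK$, so that $\tilde K_1(p)=e^{-a\sqrt p}/p^2$. The asymptotics of $\operatorname{erfc}$ give $K_1(u)\ge\delta u^{5/2}e^{-\mu/u}$ on $(0,1]$. For $u\ge0$, define

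$$F_j(u)=\frac{K_1(u)}{K_1(jh)}\cdot\frac{\sin\pi(su-j)}{\pi(su-j)}.$$

This function takes the required values at the points $\ell h$. Its second factor is the average of $e^{i\xi(u-jh)}$ over $|\xi|\le\pi s$. Hence $Q(p)=pe^{a\sqrt p}\tilde F_j(p)$ is given by

$$Q(p)=\frac1{2\pi sK_1(jh)}\int_{-\pi s}^{\pi s}e^{-i\xi jh}\,\frac{p\,e^{a(\sqrt p-\sqrt{p-i\xi})}}{(p-i\xi)^2}\,d\xi.$$

Let $\operatorname{Re}p\ge1$. The two square roots make an angle of at most $\pi/2$, so their difference is no larger in modulus than their sum. Thus $|\sqrt p-\sqrt{p-i\xi}|\le\sqrt{|\xi|}$. Also $|p|\le(1+\pi s)|p-i\xi|$, and we obtain

$$|Q(p)|\le\frac{(1+\pi s)^2e^{a\sqrt{\pi s}}}{K_1(jh)\,|p|}.$$

By the Paley–Wiener theorem, $Q=\tilde\varphi$ for a real function $\varphi$ supported in $[0,\infty)$, with $\|\varphi\|_{L^2(0,1)}\le\exp(\mu s/j+C_2\sqrt s)$. Since $\tilde K(p)=e^{-a\sqrt p}/p$, we have $K*\varphi=F_j$. We may therefore take $q_j(t)=\varphi(1-t)$.

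Any $v\in S_s$ can be written as $\sum_jv_j\mathbf 1_{[1-jh,1]}$, and then $v_j=\langle Av,q_j\rangle$. Hence $\|v\|\le s\max_j\|q_j\|\,\|Av\|$, which gives the upper bound on $\|G^{-1}\|^{1/2}$. For the lower bound, Eq. (16) shows that $v=\mathbf 1_{[1-h,1]}$ satisfies $\|Av\|\le e^{-\mu s}\|v\|$. ■

### 5.2 Growth of the approximation error

Near-singularity of $G$ does not by itself make $P_s$ large, as the periodic example shows. The additional fact that we need is that a function which detects the last cells efficiently must respond much more strongly to earlier times.

**Proposition 8** *For the kernel (2) and every $L\ge2$, there is a constant $C(L)$ with the following property. If $\Delta\ge1$, $0<\tau\le1/(C(L)\Delta)$, and*

$$|M_g(\tau)|\ge1/2,\qquad\|g\|\le e^{\mu/\tau+\Delta},$$

*then*

$$\|A'g\|\ge\exp\Big(\Big(1-\frac1L\Big)\frac\mu\tau-C(L)\Delta\Big).$$

**Proof.** We take $C(L)\ge L+1$, so that $(L+1)\tau\le1$. On the sector $\mathcal D=\{z:|\arg(z-1/2)|<\pi/4\}$, define the analytic functions

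$$E(z)=\exp\Big(\frac\mu{\tau z}-\frac\mu\tau-\Delta\Big),\qquad F(z)=E(z)\int_0^{\tau/2}K(\tau z-w)\,g(1-w)\,dw.$$

For $z\in\mathcal D$, the function $t\mapsto\operatorname{Re}\,(z-t)^{-1}$ increases on $[0,1/2]$, since its derivative is $\operatorname{Re}\,(z-t)^{-2}>0$. Equation (16) therefore gives $|F|\le1$ on $\mathcal D$. For real $z\in[1,L+1]$, it also gives

$$|E(z)M_g(\tau z)-F(z)|\le E(z)\,K\big(\tau(z-\tfrac12)\big)\|g\|\le\exp\Big(-\frac\mu{2\tau(L+1)^2}\Big). \tag{17}$$

Let $\theta\in(0,1)$ be the harmonic measure of $[L,L+1]$ in $\mathcal D\setminus[L,L+1]$, evaluated at $z=1$. It depends only on $L$. Choose $C(L)\ge3/\theta$ so large that the right-hand side of Eq. (17) is at most $\frac12e^{-3\Delta/\theta}$. Then

$$|F(1)|\ge\tfrac12e^{-\Delta}-\tfrac12e^{-3\Delta}\ge e^{-3\Delta}.$$

By the two-constants theorem, $|F(1)|\le\max_{[L,L+1]}|F|^\theta$. Thus $|F(z)|\ge e^{-3\Delta/\theta}$ at some $z\in[L,L+1]$. Using Eq. (17) at this point, we obtain

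$$\|A'g\|\ge|M_g(\tau z)|\ge\frac{e^{-3\Delta/\theta}}{2E(z)}\ge\exp\Big(\Big(1-\frac1L\Big)\frac\mu\tau-\frac{3\Delta}\theta\Big).\qquad■$$

We can now prove our main result. Part (b) shows that the worst-case rate is not improved by a source condition $x^*\in\operatorname{range}((A'A)^n)$ of any order.

**Proposition 9** *Consider case (V) with the kernel (2).*

*(a) Equation (5) holds for all $s\ge1$ and $0\le\beta\le1$, with constants depending only on $a$.*

*(b) For every integer $n\ge0$,*

$$\lim_{s\to\infty}\frac1s\log\big\|P_s(A'A)^n\big\|=\frac{a^2}4,$$

*and some $x^*\in\operatorname{range}((A'A)^n)$ satisfies $\limsup_{s\to\infty}s^{-1}\log\|P_sx^*\|=a^2/4$.*

**Proof.** Fix $L\ge2$ and let $\Delta=C_2\sqrt s$. Suppose that $j\in\{1,\ldots,s\}$ satisfies

$$s/j\ge C(L)\Delta,\qquad\mu s/j+\Delta+1\le\lambda/4. \tag{18}$$

Set $\tau=jh$, $v=\mathbf 1_{[1-\tau,1]}$, and $g=Yq_j$ [cf. Eq. (7)]. Then $\|g\|\le\|q_j\|\le e^{\mu/\tau+\Delta}$. By Eqs. (9) and (18),

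$$|M_g(\tau)-1|=\big|\langle q_j,A(Rv-v)\rangle\big|\le\beta^{1/4}\|q_j\|\le1/2,$$

so Prop. 8 applies to $g$.

Since $YA=AR=A\Pi R$, we have $A'g=R'\,\Pi A'q_j$. By Prop. 7, the function $\Pi A'q_j$ equals $\pm s$ on at most two cells and vanishes elsewhere, so its norm is at most $\sqrt{2s}$. Consequently,

$$\sqrt{2s}\,\|R\|\ge\|A'g\|\ge\exp\Big(\Big(1-\frac1L\Big)\frac{\mu s}j-C(L)\Delta\Big). \tag{19}$$

(a) The upper bound follows from Prop. 6(a), Prop. 7, and the inequality $\|R\|\le\min\{e^{\lambda/4},\|G^{-1}\|^{1/2}\}$.

For the lower bound, suppose first that $\min\{\lambda,s\}\ge C_3\sqrt s$, where $C_3$ is a large constant. Take $L=2$ and $j=\max\{1,\lceil8\mu s/\lambda\rceil\}$, so that

$$\min\{\mu s,\lambda/16\}\le\mu s/j\le\lambda/8.$$

If $C_3$ is large enough, then $j\le s$, Eq. (18) holds, and Eq. (19) gives $\log\|R\|\ge\delta\min\{\lambda,s\}$.

In the remaining case, $\min\{\lambda^3/s,\lambda,s\}\le C_3\min\{\lambda^3/s,\sqrt s\}$. Proposition 6(b) with $x=x_s$ gives

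$$\log(1+\|R\|)\ge\delta\min\{\lambda^3/s,\sqrt s\}-C.$$

In both cases, combining the estimate with $\log(2+\|R\|)\ge\log2$ proves the lower bound in Eq. (5).

(b) The upper bound follows from Prop. 7 and $\|A\|\le1$. For the lower bound, take $\beta=0$ and $j=1$. The function $g$ does not depend on $L$, and for each $L$, Eq. (18) holds for all large $s$. Hence

$$\|A'g\|\ge e^{\mu s-o(s)},\qquad\|g\|\le e^{\mu s+o(s)}.$$

Jensen's inequality for the spectral measure of $AA'$ then gives

$$\sqrt{2s}\,\big\|P_s(A'A)^n\big\|\ge\big\|(A'A)^nA'g\big\|\ge\frac{\|A'g\|^{2n+1}}{\|g\|^{2n}}\ge e^{\mu s-o(s)}.$$

The last assertion follows by applying the uniform boundedness principle to the operators $s\,P_s(A'A)^n/\|P_s(A'A)^n\|$. ■

Equation (5) shows that, for a fixed small $\beta$, the worst-case error is not monotone in the number of cells. It grows exponentially until $s$ is of order $\lambda$, and stays between two positive powers of $1/\beta$ until $s$ is of order $\lambda^2$. It returns to a constant level only when $s$ is of order $\lambda^3$. Thus reducing the number of basis functions, which is commonly viewed as additional regularization, can make the solution less stable.

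## 6 Conclusion

We have studied the error that remains in a subspace least squares solution when the data are exact and the simulation error has been eliminated. For step functions on equal cells and kernels satisfying assumption (4), this error vanishes in the limit for all solutions exactly when $\kappa$ is doubling. For inverse heat conduction it grows exponentially in the worst case, so regularization is needed regardless of the number of samples. The amount needed is very small, however: $\beta_s=\exp(-Cs^{1/3})$ suffices for any $C>0$, and the order $s^{1/3}$ cannot be increased.

Our estimates involve unspecified constants and identity weighting matrices. They therefore do not assess the experiments of [WPB09], which use $s\le100$, sample covariance weights, and a difference penalty. We have also not determined whether some nonconstant $x^*$ satisfies $P_sx^*\to x^*$ for the kernel (2), or whether suitably graded cells would make the unregularized method converge for all $x^*$.
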